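# Certified Alpha Capacity under Jump Risk: Statistical Arbitrage When Evidence Can Crash

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified Alpha Capacity is the value that a finite-lived signal retains after validation at prescribed size and power. With Brownian observations it is of order $1/\log(1/\varepsilon)$ when the lifetime exceeds the feasible minimum by $\varepsilon$. We ask whether this law survives jumps. Among finite-variance Lévy log likelihoods other than compound Poisson processes with drift, it holds exactly when there is a Brownian component and no downward jump. For jump diffusions we find the laws that replace it. Crashes of one fixed size, at any positive rate, give an explicit asymptotic equivalent of size $\exp[-(C+o(1))\log^{2/3}(1/\varepsilon)]$. Gaussian jumps give a logarithmic rate free of all model parameters, and two-sided exponential tails give a power of $\varepsilon$. For an exponentially fading edge whose returns have exponential downward jumps, the sharp law has order $1/\log^2(1/\varepsilon)$.

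## 1. Introduction

A desk that deploys a signal before its validation period ends is betting that the remaining data would not have changed the verdict. When evidence moves continuously, a good lead shortly before the deadline is almost impossible to lose. When evidence can jump, a few bad events can erase the lead, however little time remains. The value of early certification should therefore depend on how evidence can be lost, as well as on how fast it accumulates.

Bonacorsi [1] measures this value by *Certified Alpha Capacity* (CAC), the largest expected lifetime left at deployment under size and power constraints. In the Brownian experiment, a lifetime $\varepsilon$ above the feasibility frontier has capacity asymptotic to $\mathcal K_{\alpha,\beta}/\log(1/\varepsilon)$. The cash-value exponents and the exponential equilibrium concentration in [1] rest on this law. We ask whether it comes from the reliability contract or from the Gaussian observations.

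Curtailment provides the statistical background. A fixed-sample test can be stopped once its decision is certain [2] or nearly certain [3,4], and optimal designs trade early stopping against a deadline [5,6]. Bayesian sequential problems have been solved for compound Poisson observations [7,8]. The American put boundary near maturity is also sensitive to jump structure [9], and the tail estimates we use are of a kind familiar from Lévy theory and smile asymptotics [10–12]. From [1] we take the contract and the Neyman–Pearson deficit identity. To our knowledge, near-critical capacity has not been determined for any experiment with jumps.

Our first result characterizes the inverse-logarithmic law among finite-variance Lévy experiments with atomless log likelihood (Theorem 3.2). We then obtain the sharp capacity, including its constant, for Brownian evidence with fixed-size crashes (Theorem 3.3). Logarithmic rates follow for regular jump tails, including the Merton and Kou models [13,14] (Theorem 3.4). The Gaussian law also fails when the edge fades gradually and returns have informative downward jumps (Theorem 4.1). In the crash and exponential-tail models, competitive entry approaches the frontier much more slowly than in [1] (Corollary 5.1).

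The mechanism is a change in which paths carry the value. Brownian capacity comes from typical successful paths, each certified slightly early. In a stationary experiment with downward jumps, only a very large lead is safe, and capacity comes from the rare paths that build one.

## 2. Model

### 2.1. Probabilistic setup

Let $\mathbb P_0$ (no edge) and $\mathbb P_1$ (edge) be locally equivalent laws, with $d\mathbb P_1/d\mathbb P_0=e^{Z_t}$ on the observation sigma-field $\mathcal F_t$. In a *Lévy experiment*, $Z$ is a Lévy process in this filtration under $\mathbb P_1$, and hence under $\mathbb P_0$. This is the case when observed returns are a Lévy process under both hypotheses [10, §33].

Write $\sigma^2$ and $\nu$ for the Gaussian variance and Lévy measure of $Z$ under $\mathbb P_1$, and put
$$\kappa(\lambda)=\log\mathbb E_1e^{-\lambda Z_1},\qquad \kappa(0)=\kappa(1)=0.$$
The canonical experiment of [1] is $\sigma=1$, $\nu=0$. Only informative jumps matter: return jumps with the same law and rate under both hypotheses do not enter $Z$.

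Throughout, we assume **$\sigma>0$ or $\nu(\mathbb R)=\infty$**. This excludes only compound Poisson processes with drift. For $t>0$, the law of $Z_t$ then has no atoms and its support is an interval [10, Theorems 24.10 and 27.4].

Fix $0<\alpha<1-\beta<1$. For lifetime $A$, a rule consists of a stopping time $S\le A$ and an $\mathcal F_S$-measurable decision $\delta\in\{0,1\}$. Independent randomization is allowed. The rule is *reliable* if $\mathbb E_0\delta\le\alpha$ and $\mathbb E_1\delta\ge1-\beta$. The capacity is
$$c(A)=\sup_{\text{reliable}}\mathbb E_1[(A-S)\delta].$$
The letter $C$ denotes positive constants that may depend on the model but not on $\varepsilon$.

### 2.2. Certification frontier and error surplus

Define $k_t$ by $\mathbb P_1(Z_t>k_t)=1-\beta$. By the Neyman–Pearson lemma, $\alpha_t=\mathbb P_0(Z_t>k_t)$ is the least size compatible with the power target at time $t$.

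**Lemma 2.1 (Error surplus).** *The function $\alpha_t$ is continuous and strictly decreasing from $1-\beta$ to $0$. For fixed $t>0$ and small $\varepsilon$,*
$$\varepsilon/C\le\alpha_t-\alpha_{t+\varepsilon}\le C\sqrt\varepsilon.$$
*The upper bound improves to $C\varepsilon$ if $Z_t$ has a locally bounded density, in particular if $\sigma>0$.*

Appendix A gives the proof. Reliable rules thus exist exactly when $A\ge A_*$, where $\alpha_{A_*}=\alpha$. From now on,
$$A=A_*+\varepsilon,\qquad s=\alpha-\alpha_A,\qquad L=\log(1/s),\qquad c=c(A),$$
and limits are taken as $\varepsilon\downarrow0$. We always have $L\asymp\log(1/\varepsilon)$, and $L=\log(1/\varepsilon)+O(1)$ when $\sigma>0$. Write $X_t=Z_t-k_A$ for the running margin and $X_*=Z_{A_*}-k_{A_*}$ for the terminal margin at the frontier.

## 3. Reliable certification with jumps

### 3.1. The price of an early decision

For remaining time $u\in(0,A)$ and lead $x$, define
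$$p(u,x)=\mathbb P_1(X_{A-u}>x),\qquad q(u,x)=e^{-x}\,\mathbb P_0(Z_u\le-x).$$
The first is the chance of building the lead, and the second prices the risk of losing it. Since $q(u,x)=\mathbb E_1[e^{-x-Z_u};Z_u\le-x]$,
$$\mathbb P_1(Z_u\le-x)\le q(u,x)\le e^{-\lambda x+u\kappa(\lambda)},\qquad\lambda\ge1.\tag{3.1}$$
Let $G(u)$ be the supremum of $\mathbb P_1(\delta=1,\ S\le A-u)$ over reliable rules. It is nonincreasing, and $c\le\int_0^AG(u)\,du$.

**Proposition 3.1 (Two-sided budget bound).** *For every $x$ and $0<h\le1$,*
$$G(u)\le p(u,x)+\frac{2e^{k_A}s}{h\,q(u,x+h)}.\tag{3.2}$$
*Conversely, if $0=u_0<u_1<\dots<u_n<A$ and $e^{-k_A}\sum_{i\ge1}p(u_i,x_i)q(u_i,x_i)\le s$, then*
$$c\ge\sum_{i=1}^n(u_i-u_{i-1})\,p(u_i,x_i).\tag{3.3}$$

*Proof.* For a reliable rule,
$$\mathbb E_0\big[(e^{X_A}-1)(\mathbf 1_{\{X_A>0\}}-\delta)\big]=e^{-k_A}(1-\beta-\mathbb E_1\delta)-\alpha_A+\mathbb E_0\delta\le s.$$
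The integrand is nonnegative, and it is at least $h/2$ on $\{\delta=1,X_A\le-h\}$. The event $E=\{\delta=1,\ S\le A-u,\ X_{A-u}\le x\}$ belongs to $\mathcal F_{A-u}$. Independence of increments therefore gives
$$\mathbb P_0(E)\,\mathbb P_0(Z_u\le-x-h)\le2s/h.$$
Since $\mathbb P_1(E)\le e^{k_A+x}\mathbb P_0(E)$, this proves (3.2).

For (3.3), deploy at the first date $A-u_i$ at which $X_{A-u_i}>x_i$. If there is none, deploy at $A$ when $X_A>0$. The power is at least $1-\beta$. Look $i$ adds at most
$$\mathbb P_0(X_{A-u_i}>x_i)\,\mathbb P_0(Z_{u_i}\le-x_i)\le e^{-k_A}p(u_i,x_i)q(u_i,x_i)$$
to the terminal size $\alpha_A$, so the rule is reliable. Finally, $(A-S)\delta\ge\sum_i(u_i-u_{i-1})\mathbf 1_{\{X_{A-u_i}>x_i\}}$. ∎

### 3.2. Scope of the inverse-logarithmic law

**Theorem 3.2 (Characterization).** *Assume $\mathbb E_1Z_1^2<\infty$.*

1. *If $Z$ has downward jumps, then $c=O\big((\log L/L)^2\big)$.*
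2. *If $Z$ has no downward jumps and $\sigma>0$, then*
$$c\sim\frac{\mathbb E_1[(X_*)_+^2]}{2\sigma^2\log(1/\varepsilon)}.$$
3. *If $Z$ has no downward jumps and $\sigma=0$, then $Lc\to\infty$.*

*Hence $c\log(1/\varepsilon)$ has a finite positive limit exactly in case 2. More generally, if $Z$ has no downward jumps and $\kappa$ is regularly varying at infinity with index $\rho\in(1,2]$, then*
$$c\sim\mathcal K_\rho\,\mathbb E_1[(X_*)_+^\rho]\,\frac{L}{\kappa(L)},\qquad\mathcal K_\rho=\frac{(\rho-1)^{\rho-1}}{\rho^\rho}.\tag{3.4}$$

Formula (3.4) has an information interpretation. The ratio $\kappa(L)/(L-1)$ is the Rényi divergence rate of order $L$ of $\mathbb P_0$ from $\mathbb P_1$, and capacity is proportional to its reciprocal. A single logarithm appears in [1] because Gaussian Rényi divergence is linear in its order. Case 2 recovers $\mathcal K_{\alpha,\beta}$ when $\sigma=1$ and $\nu=0$. Appendix C.1 gives the proof.

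### 3.3. Sharp capacity under crash risk

Suppose that crashes are more frequent under the null than under the alternative, so that each crash counts against the signal. Under $\mathbb P_1$, let
$$Z_t=\sigma B_t+bt-aN_t,\qquad b=\tfrac12\sigma^2+\omega(e^a-1),$$
where $\sigma,a,\omega>0$, and the Poisson process $N$ has rate $\omega$ and is independent of the Brownian motion $B$. Under $\mathbb P_0$ its rate is $\omega e^a$. Put $v=\sigma^2A_*$ and $\mu=a+bA_*-k_{A_*}$.

**Theorem 3.3 (Sharp crash law).** *In this experiment,*
$$c\sim\frac{\sqrt v\,e^{-1-\omega A_*}}{a\omega\sqrt{2\pi}}\sum_{n\ge1}\varepsilon^{1/n}\exp\left[-\Big(1-\frac1n\Big)\frac{(na-\mu)^2}{2v}\right].\tag{3.5}$$
*In particular, $\log(1/c)\sim\frac32\,(a^2L^2/v)^{1/3}$.*

The $n$th term represents paths whose lead would take $n$ crashes to erase. That happens in time $u$ with probability of order $u^n$, so these paths can certify roughly $\varepsilon^{1/n}$ early. The Gaussian factor reflects how rare they are. The dominant leads are about $(vL/a^2)^{1/3}$ crashes deep. Appendix C.2 gives the proof.

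### 3.4. Jump tails and near-critical rates

For jumps in a given direction, let $\bar\nu(y)$ be the rate of jumps of size at least $y$. Call these jumps:

- *exponential with rate $\gamma\in(0,\infty)$* if $-\log\bar\nu(y)\sim\gamma y$;
- *of type $(1,a)$* if the essential supremum of their sizes is $a\in(0,\infty)$;
- *of type $(r,a)$, $r>1$,* if $-\log\bar\nu(y)\sim\frac{r-1}{r}(y/a)^{r/(r-1)}$.

Gaussian jumps with standard deviation $a$ have type $(2,a)$ in both directions.

**Theorem 3.4 (Near-critical rates).** *Classify the jumps of $Z$ under $\mathbb P_1$.*

1. *If $\sigma>0$, there are no upward jumps, and downward jumps have type $(r,a)$ with $1\le r<2$, then, with $v=\sigma^2A_*$,*
$$\log\frac1c\sim\Big(\frac1r+\frac12\Big)\Big(\frac{a^2L^2}{v}\Big)^{r/(r+2)}.$$
2. *If downward and upward jumps have types $(r,a)$ and $(r_+,a_+)$, then*
$$\log\frac1c\sim\Big(1+\frac1r\Big)\left[\frac{aL}{a_+}\Big(\frac{r\,r_+}{r+1}\log L\Big)^{1/r_+}\right]^{r/(r+1)}.$$
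3. *If downward and upward jumps are exponential with rates $\gamma_-$ and $\gamma_+$, then*
$$\log\frac1c\sim\frac{\gamma_+}{\gamma_++\gamma_-}\,L.$$

*In each case, a rule with one interim look attains the logarithmic rate.*

Appendix C.3 gives the proof. Table 1 lists the main special cases.

| Jumps of $Z$ | Asymptotic equivalent of $\log(1/c)$ |
|---|---|
| None downward, finite variance | $\log L$ |
| Bounded downward, none upward | $\frac32(a^2L^2/v)^{1/3}$ |
| Bounded in both directions | $\sqrt{2(a/a_+)L\log L}$ |
| Gaussian (Merton) | $(\frac92L^2\log L)^{1/3}$ |
| Two-sided exponential (Kou) | $\gamma_+L/(\gamma_++\gamma_-)$ |

*Table 1. Near-critical rates for $\sigma>0$, where $L\sim\log(1/\varepsilon)$. The Merton rate depends on no model or contract parameter. Equal exponential rates give $c=\varepsilon^{1/2+o(1)}$.*

**Remark 3.5 (The Brownian rule loses a power).** The attaining rule of [1] deploys when $\mathbb P_0(X_A>0\mid\mathcal F_t)$ reaches $1-s/\alpha$. In case 3, Lemma B.1 shows that for each $\eta>0$ its residual time satisfies
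$$u\le Cs\exp\big[(\gamma_--1+\eta)\sup\nolimits_{t\le A}(X_t)_+\big].$$
The supremum has exponential moments of every order below $\gamma_+$, and $u\le A$. The rule therefore earns at most $s^{\min\{1,\gamma_+/(\gamma_--1)\}-o(1)}$, a strictly higher power of $s$ than the optimum.

## 4. Fading edges and post-certification cash value

In Section 3 the edge is constant until death. If it fades instead, late jumps carry little evidence, and one might expect the Gaussian law to return. We show that it does not.

Under $\mathbb P_0$, let the return $Y$ be a centered Lévy process with a Gaussian component or infinite Lévy measure. Assume $K(\theta)=\log\mathbb E_0e^{\theta Y_1}$ is finite on an open interval containing $[0,\theta_0]$, where $\theta_0>0$. Take one of two decay profiles:

- $\vartheta(t)=\theta_0e^{-t}$ on $[0,\infty)$, for which we set $d=\infty$;
- $\vartheta$ continuous and strictly decreasing on $[0,1]$ from $\theta_0$ to $0$, with $\vartheta(1-u)\sim c_0u^d$ for some $c_0,d>0$.

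A signal with lifetime scale $A$ has loading $\theta_t=\vartheta(t/A)$ and dies at $T=\infty$ or $T=A$, respectively. The alternative is the exponential tilt
$$Z_t=\int_0^t\theta_u\,dY_u-\int_0^tK(\theta_u)\,du,$$
under which returns have drift $K'(\theta_t)$. Brownian $Y$ gives the decaying-drift model of [1].

The characteristic exponent of $Z_T$ is linear in $A$. Thus $Z_T$ has the time-$A$ law of a Lévy experiment that satisfies our standing assumption. This defines $A_*,k_A,s,L$ and $X_*$ as before, with $L\sim\log(1/\varepsilon)$ when $Y$ has a Gaussian component.

Let certification at loading $w$ pay $AR(w)$. Assume $R$ is continuous and nondecreasing, with $R(w)\sim R_0w^m$ as $w\downarrow0$ for some $R_0,m>0$. The residual-information reward $K''(0)\int_t^T\theta_u^2\,du$ has $m=2+1/d$. The cash reward $\int_t^TK'(\theta_u)\,du$ of a unit position has $m=1+1/d$. Write $c^R$ for the supremum of $\mathbb E_1[AR(\theta_S)\delta]$ over reliable rules with $S\le T$.

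**Theorem 4.1 (Sharp fading law).** *If the downward jumps of $Y$ under $\mathbb P_0$ are exponential with rate $\gamma$, put $g=\gamma$. If they have type $(r,a)$, put $g=a^{-1}[r(1+1/d)\log L]^{1/r}$. In either case,*
$$c^R\sim A_*R_0\,\mathbb E_1[(X_*)_+^m]\,(g/L)^m.$$
*Whenever $Y$ has downward jumps, with no tail regularity assumed, $c^R=O\big((\log L/L)^m\big)$.*

With exponential tails and exponential decay, information capacity has order $L^{-2}$ in place of $L^{-1}$. For a transverse crossing ($d=1$) it has order $L^{-3}$, and cash value has order $L^{-2}$ in place of the Gaussian $L^{-2/3}$. The decay profile thus enters the exponent even for the information reward, whereas in the Brownian model the information clock absorbs it. Appendix D gives the proof.

## 5. Market equilibrium under jump risk

Return to the stationary experiment, with the entry model of [1]. Arbitrage intensity $\chi\ge0$ shortens the lifetime to $A(\chi)$. This function is continuous and strictly decreasing, with $A(0)>A_*=A(\chi_*)$. For research cost $\psi>0$ and value $V>0$ per unit time, free entry requires
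$$V\,c(A(\chi))=\psi\chi,$$
where capacity is zero below $A_*$. In the Brownian model, the equilibrium gap $\varepsilon_\psi=A(\chi_\psi)-A_*$ is exponentially small in $1/\psi$.

**Corollary 5.1 (Equilibrium gap).** *In the setting of Theorem 3.3, or of Theorem 3.4(3) with $\sigma>0$, there is a unique equilibrium. As $\psi\downarrow0$, respectively,*
$$\log\frac1{\varepsilon_\psi}\sim\frac{\sqrt v}{a}\Big(\frac23\log\frac1\psi\Big)^{3/2},\qquad\varepsilon_\psi=\psi^{\,1+\gamma_-/\gamma_++o(1)}.$$

*Proof.* Capacity is nondecreasing, tends to zero at $A_*$, and is at least $(1-\beta)(A-A_*)$.

It is also continuous above $A_*$. Given a rule at $A$ and $A'\in(A_*,A)$, stop any unfinished path at $A'$ and deploy with probability $\mathbb E_1[\delta\mid\mathcal F_{A'}]$. Power is unchanged and value falls by at most $A-A'$. Size rises by at most the total variation distance between the two laws of the remaining increment, which is $O(\sqrt{A-A'})$ by Appendix A. Mixing in the terminal test at $A'$, with weight $O(\sqrt{A-A'})$, restores reliability.

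Hence $Vc(A(\chi))-\psi\chi$ is continuous and strictly decreasing, with one root in $(0,\chi_*)$. As $\psi\downarrow0$, the root tends to $\chi_*$, and so $\log(1/c)=\log(1/\psi)+O(1)$. Now invert the two rates. ∎

## 6. Discussion

The frontier depends only on the terminal likelihood distribution. Value just above it also depends on how a verdict can be reversed at the last moment. Two signals that are equally close to their frontiers can therefore have capacities of different orders.

The results have definite limits. They hold model parameters fixed as $\varepsilon\downarrow0$. When jumps are small or rare, the Gaussian formula may remain accurate until $\varepsilon$ is very small, and we have not located that crossover. Theorem 3.4 is on the logarithmic scale and covers only the listed tail combinations. Both hypotheses are simple, and the jump laws are known.

## 7. Conclusion

The inverse-logarithmic value of surplus lifetime is tied to evidence that diffuses and cannot jump down. Once informative crashes are possible, early validation has to be designed around the cheapest way of losing a lead and the chance of building a lead large enough to withstand it.

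## Appendix A. The error surplus

This appendix proves Lemma 2.1. Stochastic continuity and uniqueness of the quantile make $k_t$ and $\alpha_t$ continuous. The Hellinger affinity $e^{t\kappa(1/2)}$ tends to $1$ as $t\downarrow0$ and to $0$ as $t\to\infty$, which gives the two limits. Strict decrease will follow from the lower bound.

Let $H_t(k)=\mathbb E_1[e^{-Z_t}\wedge e^{-k}]$. Splitting the expectation at $Z_t=k_t$ shows that $H_t(k)-\beta e^{-k}\le\alpha_t$, with equality at $k=k_t$. Therefore
$$D(k_{t+\varepsilon})\le\alpha_t-\alpha_{t+\varepsilon}\le D(k_t),\qquad D(k):=H_t(k)-H_{t+\varepsilon}(k)=e^{-k}\,\mathbb E_1f(Z_t-k),$$
where $f(x)=e^{-x}\wedge1-\mathbb E_1[e^{-x-Z_\varepsilon}\wedge1]$. Because $\mathbb E_1e^{-Z_\varepsilon}=1$,
$$f(x)=\mathbb E_1(e^{-x-Z_\varepsilon}-1)_+\quad(x\ge0),\qquad f(x)=\mathbb E_1(1-e^{-x-Z_\varepsilon})_+\quad(x\le0).$$
So $f$ is nonnegative and unimodal, with its maximum at $0$.

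**Upper bounds.** By Cauchy–Schwarz, the total variation distance $f(0)=\frac12\mathbb E_1|e^{-Z_\varepsilon}-1|$ is at most $(2-2e^{\varepsilon\kappa(1/2)})^{1/2}=O(\sqrt\varepsilon)$. Direct integration also gives
$$\int e^{x/2}f(x)\,dx=4(1-e^{\varepsilon\kappa(1/2)})=O(\varepsilon).$$
Thus $\int_{-1}^1f=O(\varepsilon)$, and unimodality gives $\sup_{|x|\ge1}f=O(\varepsilon)$. A locally bounded density then yields $D(k_t)=O(\varepsilon)$.

**Lower bound.** If $\nu=0$, use $\alpha_t=1-\Phi(\sigma\sqrt t-\Phi^{-1}(1-\beta))$. Otherwise choose $h>0$ such that jumps larger than $3h$ occur in some direction. If they are downward, then $\mathbb P_1(Z_\varepsilon<-2h)\ge\varepsilon/C$, so $f\ge\varepsilon/C$ on $[0,h]$. If they are upward, the same bound holds on $[-h,0]$. Since $k_t$ is interior to the support of $Z_t$, the variable $Z_t-k_{t+\varepsilon}$ lies in each of these intervals with probability bounded away from zero. Hence $D(k_{t+\varepsilon})\ge\varepsilon/C$. ∎

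## Appendix B. Jump estimates

**Lemma B.1.** *Let $W$ be a Lévy process whose upward jumps have tail $\bar\nu$. The following bounds are uniform for $u$ in a bounded interval $(0,\bar u]$.*

*(a) Fix $y_0>0$. There is $C$ such that, for $x\ge0$, $y\ge y_0$ and $n=\lceil(x+C)/y\rceil$,*
$$\mathbb P(W_u>x)\ge C^{-1}\big(u\bar\nu(y)/n\big)^n.$$

*(b) If the jumps are exponential with rate $\gamma$, then $\mathbb Ee^{\lambda W_1}<\infty$ for $0\le\lambda<\gamma$, and $\mathbb P(W_u>x)\ge u\,e^{-(\gamma+o(1))x}$ as $x\to\infty$.*

*(c) If the jumps have type $(r,a)$, then as $\lambda\to\infty$,*
$$\log\mathbb Ee^{\lambda W_1}\le\exp\big[(1+o(1))(a\lambda)^r/r\big].$$
*As $x\to\infty$, with $\ell=\log(x/u)$ and $J=(x/a)(r\ell)^{1/r}$,*
$$\inf_{\lambda\ge1}\mathbb Ee^{\lambda(W_u-x)}\le e^{-(1-o(1))J},\qquad\mathbb P(W_u>x)\ge e^{-(1+o(1))J-O(\ell)}.$$

*Proof.* (a) Remove the upward jumps of size at least $y_0$. For large $C$, the independent remainder stays above $-C$ on $[0,\bar u]$ with probability at least $1/2$. The probability of $n$ jumps of size at least $y$ by time $u$ is at least $e^{-\bar u\bar\nu(y_0)}(u\bar\nu(y)/n)^n$. On both events, $W_u>x$.

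(b) The moment claim follows from the Lévy–Khintchine formula [10, Theorem 25.17]. For the lower bound, take $y=x+C$ in (a).

(c) If $r=1$, the cumulant is at most $C\lambda^2e^{a\lambda}$. If $r>1$, it is at most $C\lambda^2e^\lambda+\int_1^\infty\lambda e^{\lambda y}\bar\nu(y)\,dy$. The first bound then follows from
$$\sup_y\Big\{\lambda y-\tfrac{r-1}r(y/a)^{r/(r-1)}\Big\}=(a\lambda)^r/r.$$
For $\lambda=(1-\eta)(r\ell)^{1/r}/a$, the cumulant is eventually at most $e^\ell$. Hence $\log\mathbb Ee^{\lambda(W_u-x)}\le x-(1-\eta)J$, and $x=o(J)$.

For the last bound with $r=1$, apply (a) with fixed $y<a$ and let $y\uparrow a$. With $r>1$, take $y=a(r\ell)^{1-1/r}$. Then $n\le x$ and $-\log\bar\nu(y)\sim(r-1)\ell$. The exponent in (a) is thus at most $(1+o(1))nr\ell\le(1+o(1))(J+r\ell)$. ∎

## Appendix C. Near-critical capacity

We repeatedly use that $p(u,x)\to\mathbb P_1(X_*>x)$ for fixed $x$ as $u,\varepsilon\to0$.

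### C.1. Proof of Theorem 3.2

**Downward jumps.** Choose $y>0$ with $\nu((-\infty,-y])>0$. Set $u=L^{-2}$ and $x=yL/(8\log L)$. Lemma B.1(a) for $-Z$ has $n\sim L/(8\log L)$, and with (3.1) it gives $q(u,x+1)\ge e^{-L/2}$ for large $L$. By (3.2) and Chebyshev's inequality, $G(u)=O(x^{-2})$. Case 1 follows from $c\le u+AG(u)$.

**No downward jumps.** Now $\kappa''(\lambda)=\sigma^2+\int y^2e^{-\lambda y}\nu(dy)$ decreases to $\sigma^2$, so $\kappa(\lambda)/\lambda^2\to\sigma^2/2$. Case 2 is therefore an instance of (3.4).

If $\sigma=0$, fix $x>0$ with $\mathbb P_1(X_*>x)>0$. For any $y>0$, taking $\lambda=2L/x$ in (3.1) gives $q(y/L,x)=o(s)$. By (3.3), $\liminf Lc\ge y\,\mathbb P_1(X_*>x)$. Letting $y\to\infty$ proves case 3.

It remains to prove (3.4). Put $\tau=L/\kappa(L)\to0$. For fixed $y,\theta>0$, regular variation gives $L^{-1}\log\mathbb E_1e^{-\theta LZ_{\tau y}}\to y\theta^\rho$. Consequently, for $x>0$,
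$$-\frac1L\log q(\tau y,x)\to\sup_{\theta>0}(\theta x-y\theta^\rho)=\big(\mathcal K_\rho x^\rho/y\big)^{1/(\rho-1)}.\tag{C.1}$$
The upper bound on $q$ is (3.1). The lower bound is the Gärtner–Ellis tilt: under the law with density proportional to $e^{-\theta LZ_{\tau y}}$, the variable $-Z_{\tau y}$ converges in probability to $\rho y\theta^{\rho-1}$, and we choose this limit just above $x$.

*Attainment.* Fix $0<y_1<\dots<y_n$ and $x_i>(y_i/\mathcal K_\rho)^{1/\rho}$. By (C.1), $q(\tau y_i,x_i)=o(s)$, so (3.3) applies with $u_i=\tau y_i$. Lowering the $x_i$ and refining the grid gives
$$\liminf\frac c\tau\ge\int_0^\infty\mathbb P_1\big(\mathcal K_\rho(X_*)_+^\rho>y\big)\,dy=\mathcal K_\rho\,\mathbb E_1[(X_*)_+^\rho].$$

*Upper bound.* Use (3.2) and (C.1) with $x+h<(y/\mathcal K_\rho)^{1/\rho}$. This gives
$$\limsup G(\tau y)\le\mathbb P_1\big(\mathcal K_\rho(X_*)_+^\rho\ge y\big).$$
To integrate this bound in $y$, we need domination.

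The second divided difference $\kappa(\lambda)/[\lambda(\lambda-1)]$ is nonincreasing, because $\kappa''$ is. For $1\le y<A/\tau$, put $u=\tau y$ and choose $\lambda>1$ with $u\kappa(\lambda)=L/12$. For large $L$ we have $2\le\lambda\le L$. Monotonicity then gives $\kappa(2\lambda)\le6\kappa(\lambda)$ and $\lambda^2\le L^2/(6y)$. By the Paley–Zygmund inequality,
$$\mathbb P_1\big(e^{-\lambda Z_u}\ge\tfrac12e^{L/12}\big)\ge\tfrac14e^{-u\kappa(2\lambda)}\ge\tfrac14e^{-L/2}.$$
On this event, $-Z_u\ge L/(24\lambda)\ge\sqrt y/10$. Thus (3.2), with $h=1$, yields
$$G(\tau y)\le\mathbb P_1\Big(\sup_{t\le A_*+1}Z_t>\sqrt y/10-C\Big)+Ce^{-L/2}.$$
The first term is integrable in $y$ by Doob's inequality. The second contributes $O(e^{-L/2})=o(\tau)$ to $c$. The reverse Fatou lemma completes the proof. ∎

### C.2. Proof of Theorem 3.3

Put $n_0=(vL/a^2)^{1/3}$ and $\Lambda=L/n_0=a^2n_0^2/v$. Set $n_-=\lfloor n_0/2\rfloor$, $n_+=\lceil2n_0\rceil$ and $h=1/L$. Define
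$$\pi_n=\frac{\sqrt v\,e^{-\omega A_*}}{na\sqrt{2\pi}}\,e^{-(na-\mu)^2/(2v)},\qquad u_n=\frac1\omega\Big(\frac{n!\,s}{\pi_n}\Big)^{1/n}.$$
All estimates below are uniform for $n_-\le n\le n_++1$. Stirling's formula and $s\asymp\varepsilon$ give
$$u_n\sim\frac{n}{e\omega}\,\varepsilon^{1/n}e^{(na-\mu)^2/(2vn)}.$$
Hence $u_{n+1}/u_n\to\infty$, and $u_n\pi_n$ is asymptotic to the $n$th term on the right of (3.5), prefactor included. Moreover,
$$\log(1/u_n)=L/n+O(n),\qquad\log(1/\pi_n)=a^2n^2/(2v)+O(n).$$
The function $1/t+t^2/2$ has minimum $3/2$, at $t=1$. Therefore
$$\Sigma:=\sum_{n=n_-}^{n_+}u_n\pi_n=e^{-(3/2+o(1))\Lambda}.$$
The quantities $u_{n_-}$ and $\pi_{n_+}$, and the part of the series outside the window, are all at most $e^{-(2-o(1))\Lambda}$. It suffices to prove $c\sim\Sigma$.

For $u\le2u_{n_+}$ and $|\xi|\le2h$, we claim that
$$p(u,(n-1)a+\xi)\sim\pi_n,\tag{C.2}$$
$$q(u,na-h)\ge\frac{(\omega u)^n}{2\,n!},\qquad q(u,(n-1)a+h)\le e^a\frac{(\omega u)^n}{n!}+o(s^2).\tag{C.3}$$

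Such $u$ are smaller than every power of $1/L$. The distribution function of $Z_t$ is $C^1$ in both arguments, with positive density, so $k_A-k_{A_*}=O(\varepsilon)$. On paths without a crash, the Gaussian threshold in (C.2) is thus $(na-\mu)/\sqrt v+O(1/L)$, and Mills' ratio gives $\pi_n$. Paths with a crash contribute a fraction $O(e^{-n/C})$ of this. That proves (C.2).

For the first bound in (C.3), use (3.1) and the event of exactly $n$ crashes with continuous increment at most $h$. For the second, losing the lead requires at least $n$ crashes or a continuous increment at most $-h$. Under $\mathbb P_0$, these events have probabilities at most $(\omega e^au)^n/n!$ and $e^{-h^2/(Cu)}=o(s^2)$.

*Attainment.* Fix $\eta\in(0,1)$. For $n_-\le n\le n_+$, look at remaining time $(1-\eta)u_n$ with threshold $(n-1)a+h$. By (C.2) and (C.3), the total cost is at most
$$Cs\sum_{n\ge n_-}(1-\eta)^n+o(s)=o(s).$$
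Since $u_{n+1}/u_n\to\infty$, (3.3) gives $c\ge(1-\eta-o(1))\Sigma$.

*Upper bound.* Put $\hat u_n=(1+\eta)u_n$. For $n_-\le n\le n_+$ and $u\le2u_{n_+}$, (3.2) with $x=na-2h$ gives
$$G(u)\le(1+o(1))\pi_{n+1}+CL\,\pi_n(u_n/u)^n.$$
For $n<n_+$, the integral over $[\hat u_n,\hat u_{n+1}]$ is at most
$$(1+\eta+o(1))\,u_{n+1}\pi_{n+1}+CL(1+\eta)^{1-n}u_n\pi_n,$$
and $L(1+\eta)^{-n}\to0$. The two remaining ranges contribute at most $\hat u_{n_-}+AG(\hat u_{n_+})=o(\Sigma)$. Thus $c\le(1+\eta+o(1))\Sigma$. Let $\eta\downarrow0$. ∎

### C.3. Proof of Theorem 3.4

**Cases 1 and 2.** Put $I(x)=x^2/(2v)$ in case 1, and $I(x)=(x/a_+)(r_+\log x)^{1/r_+}$ in case 2. As $x\to\infty$,
$$p(u,x)\le e^{-(1-o(1))I(x)}$$
uniformly in $u$, and $-\log p(u,x)\sim I(x)$ when also $u\to0$. In case 2 this is Lemma B.1(c). In case 1, the upper bound is Chernoff's, using $\log\mathbb E_1e^{\lambda Z_1}\sim\sigma^2\lambda^2/2$. The lower bound comes from the Brownian component and tightness of the independent remainder.

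Define
$$\Lambda=\min_{x\ge2}\big\{(aL/x)^r/r+I(x)\big\},$$
with minimizer $x_L$. In case 1, $x_L^{r+2}=v(aL)^r$. In case 2, $x_L=L^{r/(r+1)+o(1)}$, so we may replace $\log x$ in $I$ by $\frac r{r+1}\log L$ and then minimize. In both cases $\Lambda$ is asymptotic to the stated rate, and each of its two terms is of order $\Lambda$. Also $\Lambda=L^{\zeta+o(1)}$ for some $\zeta\in(0,1)$. This is where case 1 needs $r<2$.

*Attainment.* Take $u=\exp[-(aL/x_L)^r/r]$ and $x=(1+\eta)x_L$. By (3.1) and Lemma B.1(c) for $-Z$, we have $q(u,x)\le e^{-(1+\eta-o(1))L}$. One look is therefore admissible, and
$$\log(1/c)\le\log(1/u)-\log p(u,x)\le\big((1+\eta)^2+o(1)\big)\Lambda.$$

*Upper bound.* For $j\in[\eta\Lambda,\Lambda]$, put $u=e^{-j}$, $x_j=aL/(rj)^{1/r}$ and $x=(1-\eta)x_j$. Uniformly in $j$, we have $x\to\infty$ and $\log(x/u)\sim j=o(L)$. Lemma B.1(c) gives $q(u,x+1)\ge e^{-(1-\eta+o(1))L}$. Since $j+I(x_j)\ge\Lambda$, (3.2) yields
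$$uG(u)\le e^{-((1-\eta)^2-o(1))\Lambda}+e^{-\eta L/2}=:M.$$
Split $\int G$ at $e^{-\Lambda}$ and $e^{-\eta\Lambda}$, and use monotonicity on the last piece. This gives
$$c\le e^{-\Lambda}+\Lambda M+Ae^{\eta\Lambda}M.$$
Letting $\eta\downarrow0$ in both bounds proves $\log(1/c)\sim\Lambda$.

**Case 3.** We have $\gamma_-\ge1$ because $\kappa(1)$ is finite. Lemma B.1(b), Chernoff's bound and (3.1) give, uniformly in $u$,
$$u\,e^{-(\gamma_-+o(1))x}\le q(u,x)\le e^{-(\gamma_--o(1))x},\qquad p(u,x)\le e^{-(\gamma_+-o(1))x}.$$
They also give $p(A_*/2,x)\ge e^{-(\gamma_++o(1))x}$.

Put $\zeta=\gamma_+/(\gamma_++\gamma_-)$. One look with $u=A_*/2$ and $x=(1+\eta)L/(\gamma_++\gamma_-)$ is admissible, so $c\ge s^{(1+\eta)\zeta+o(1)}$. Conversely, (3.2) with $x=L/(\gamma_++\gamma_-)$ gives $G(u)\le(1+1/u)s^{\zeta-o(1)}$. Integrating over $[s,A]$ yields $c\le s+s^{\zeta-o(1)}$. ∎

## Appendix D. Fading edges

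This appendix proves Theorem 4.1. Let $t(w)$ be the time at which the loading equals $w$, and put $D_w=Z_T-Z_{t(w)}$. Define
$$p(w,x)=\mathbb P_1(X_{t(w)}>x),\qquad q(w,x)=e^{-x}\,\mathbb P_0(D_w\le-x).$$
Let $G(w)$ be the supremum, over reliable rules, of the $\mathbb P_1$-probability of certifying by $t(w)$.

The proof of Proposition 3.1 needs only independence of increments. Hence (3.2) holds here, and so does (3.3) with weights $A[R(w_i)-R(w_{i-1})]$. As $w\to0$, $D_w\to0$ in mean square under both laws, so $p(w,x)\to\mathbb P_1(X_*>x)$.

Put $\tau=g/L$ and $w=\tau y$. We show that for fixed $x,y>0$,
$$-\log q(\tau y,x)\sim Lx/y.\tag{D.1}$$

*Upper bound on $q$.* Take $\lambda=(1-\eta)L/y$, so that $\lambda w=(1-\eta)g$. Convexity of $K$ and $\int_{t(w)}^T\theta_t\,dt=O(w^{1+1/d})$ give
$$\log\mathbb E_0e^{-\lambda D_w}=\int_{t(w)}^T[K(-\lambda\theta_t)+\lambda K(\theta_t)]\,dt\le Cw^{1/d}\big[K(-(1-\eta)g)+\lambda K(w)\big].$$
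Here $\lambda K(w)=O(gw)=o(1)$. In the exponential case, $K(-(1-\eta)g)$ is a finite constant. For type $(r,a)$, Lemma B.1(c) bounds it by $L^{(1+1/d)(1-\eta)^r+o(1)}$, while $w^{1/d}=L^{-1/d+o(1)}$. The right side is $o(L)$ in both cases, and Chernoff's bound applies.

*Lower bound on $q$.* The interval $[t(w),t((1-\eta)w)]$ has length $u\asymp w^{1/d}$. Let $W_u$ be the total size of the downward jumps of $Y$ in this interval that exceed a fixed small level. These jumps contribute between $-wW_u$ and $-(1-\eta)wW_u$ to $D_w$. The rest of $D_w$ is independent of them and tends to zero in probability. Thus, eventually,
$$\mathbb P_0(D_w\le-x)\ge\tfrac12\mathbb P_0(W_u>x'),\qquad x'=\frac{x+\eta}{(1-\eta)w}.$$
Here $\log(x'/u)\sim(1+1/d)\log L$. By Lemma B.1(b) or (c), the last probability is at least $\exp[-(1+o(1))gx'-O(\log L)]$. Letting $\eta\downarrow0$ proves (D.1). This lower bound is uniform for $4\le y\le\log^2L$ and $y/4\le x\le y/2$.

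*Attainment.* Use finitely many looks at $w_i=\tau y_i$, with thresholds $x_i>y_i$. Their cost is $o(s)$ by (D.1). Lowering the thresholds and refining the grid gives
$$\liminf\frac{c^R}{\tau^m}\ge A_*R_0\int_0^\infty my^{m-1}\,\mathbb P_1(X_*>y)\,dy=A_*R_0\,\mathbb E_1[(X_*)_+^m].$$

*Upper bound on capacity.* By (3.2) and (D.1), $\limsup G(\tau y)\le\mathbb P_1(X_*\ge y)$. For small $\lambda>0$,
$$\log\mathbb E_1e^{\lambda Z_t}\le\int_0^TK((1+\lambda)\theta_u)\,du\le C,$$
so $p(w,x)\le Ce^{-x/C}$ uniformly. Taking $x=y/4$ and $h=1$ in (3.2) gives
$$G(\tau y)\le Ce^{-y/C}+e^{-L/3},\qquad4\le y\le\log^2L.$$
Certification at loadings above $\tau\log^2L$ therefore contributes $o(\tau^m)$. Below that level, $R(w)=(1+o(1))R_0w^m$ uniformly. Hence
$$c^R\le(1+o(1))A_*R_0\tau^m\int_0^{\log^2L}my^{m-1}G(\tau y)\,dy+o(\tau^m),$$
and the reverse Fatou lemma gives the matching bound.

Finally, let the downward jump measure be any nonzero one. Build $W$ from the jumps whose sizes lie in a compact subinterval of $(0,\infty)$ of positive measure. These have type $(1,a)$ for some $a$. The upper bound on capacity uses only the lower bound on $q$, so it applies with $g\asymp\log L$. ∎
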